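# Continuous-Time Lot Sizing with Piecewise Constant Prices, Costs and Demands Is NP-Complete but Solvable in Subexponential Time

Claude

*Autonomous unpublished manuscript*

We study the uncapacitated single-item lot size model in continuous time, or nonstationary Economic Order Quantity (EOQ) model, without backlogging. The horizon consists of $m$ phases. Within each, the demand rate, holding cost rate, unit price and setup cost are constant rational numbers. Let $\nu_i$ be the number of EOQ cycles that fit in phase $i$, let $\Lambda=\sum_i\log_2(2+\nu_i)$, and let $L$ be the binary input length. We give a forward algorithm that finds an exactly optimal plan in $2^{O(\sqrt\Lambda)}L^{O(1)}$ time. This is $2^{O(\sqrt L)}$ for every instance.

The algorithm takes polynomial time if setup costs are nondecreasing, or if there are no speculative motives for holding stock.

With nonincreasing setup costs, the decision problem is NP-complete for binary input, even if demand is constant and every $\nu_i<1$. For such instances the algorithm takes $2^{O(\sqrt m)}L^{O(1)}$ time, and under the Exponential Time Hypothesis no algorithm takes $2^{o(\sqrt m)}L^{O(1)}$.

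(LOT SIZING; CONTINUOUS TIME; FORWARD ALGORITHMS; COMPUTATIONAL COMPLEXITY)

---

Our subject is the lot size model in which orders may be placed at any instant while demands and costs change over time. In the periodic version of Wagner and Whitin (1958), orders are confined to $n$ given dates. Federgruen and Tzur (1991), Wagelmans et al. (1992) and Aggarwal and Park (1993) solve that version in $O(n\log n)$ time. The method of Federgruen and Tzur moves forward, keeping a minimal list of the dates that may yet be the last order date. It takes $O(n)$ time in two cases:

(a) there are no speculative motives, i.e., prices never rise faster than holding costs accrue;

(b) setup costs are nondecreasing.

One application they name is the continuous-time model, approximated on a fine grid. The grid must grow as the tolerance shrinks. This leaves open whether the continuous model can itself be solved efficiently, and whether (a) and (b) are worth more there than a logarithmic factor.

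We answer both questions for piecewise constant data with $m$ phases. In continuous time, (a) and (b) separate polynomial solvability from NP-completeness. The general model nevertheless has a subexponential algorithm, and the Exponential Time Hypothesis (ETH) implies that its exponent has the best possible order.

| Cost structure | Complexity of exact solution |
|---|---|
| General | $2^{O(\sqrt\Lambda)}L^{O(1)}$ (Theorem 2) |
| Case (a) or (b) | Polynomial (Theorem 3) |
| Nonincreasing setup costs, even with $\Lambda=\Theta(m)$ | NP-complete; not $2^{o(\sqrt m)}L^{O(1)}$ under ETH (Theorem 4) |

The hardness requires no capacities, no discounts and no second item. The upper bounds hold even when the optimal plan has exponentially many orders, because the plan is returned as at most $m$ runs of equally spaced orders.

Exact methods have long been known for particular data. Schwarz (1972) treats constant parameters over a finite horizon. Resh et al. (1976), Donaldson (1977) and Barbosa and Friedman (1978) treat special demand curves, and Lev and Weiss (1990) treat a single change in costs. For general time-varying data, Massonnet et al. (2014) give constant-factor approximations and Telha and Van Vyve (2014) give approximation schemes. We know of no earlier hardness result for the model considered here, nor of a subexponential exact algorithm.

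Our algorithm keeps a list of quadratic arcs where Federgruen and Tzur keep a list of lines. A single phase multiplies the number of relevant order patterns by at most a constant. The main observation is that a whole group of phases also multiplies it by only a constant, apart from an additive term exponential in the group's share of $\Lambda$. Balancing the two effects gives the square root. The lower bound uses price rises to merge many order patterns into nearly identical arcs, whose curvatures store the partial sums of a Subset Sum instance.

Notation and basic properties are in §1, and the general algorithm is in §2. Cases (a) and (b) are treated in §3 and the lower bounds in §4. In §5 we discuss related techniques and remaining questions.

## 1. Notation and Preliminaries

Phase $i$ is the time interval $[t_{i-1},t_i]$, where $0=t_0<\dots<t_m=T$. The dates and the following parameters are rational:

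- $d_i>0$, the demand rate;
- $h_i\ge0$, the holding cost rate;
- $c_i\ge0$, the unit price;
- $K_i>0$, the setup cost.

Orders are unlimited in size and arrive at once. Backlogging is not allowed, and the initial and final inventories are zero. An order at time $t_i$ may be placed on the terms of either adjacent phase.

The *position* of an instant is the cumulative demand up to it. Phase $i$ occupies the positions $[b_{i-1},b_i]$. We also write:

- $\sigma_i=h_i/d_i$;
- $p_i(y)=c_i$ plus the cost of holding a unit from position $y$ of phase $i$ until $T$, an affine function with slope $-\sigma_i$;
- $Q_i=\sqrt{2K_i/\sigma_i}$, the economic order quantity;
- $\nu_i=(b_i-b_{i-1})/Q_i$, taken to be $0$ if $\sigma_i=0$.

Then $m\le\Lambda=O(L)$, and $\Lambda=O(m)$ whenever $\sum_i\nu_i=O(m)$.

An *order* is a pair $u=(i,y)$ with $y\in[b_{i-1},b_i]$. It has position $y(u)=y$, price $p(u)=p_i(y)$ and setup cost $K(u)=K_i$. Orders are ranked from earlier to later by phase, and within a phase by position.

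Charging every unit as though it were held until $T$ adds the same constant to the cost of all policies. With this convention, a finite set $S$ of orders containing $(1,0)$ supplies the first $x$ units at cost

$$\sum_{u\in S}K(u)+\int_0^x\min\{p(u):u\in S,\ y(u)\le\xi\}\,d\xi. \tag{1}$$

For $x>0$, let $F_i(x)$ be the infimum of (1) over sets of orders in phases $1,\dots,i$. We allow $x>b_i$, as a potential future cumulative demand. Put $F_i(0)=0$, and $F_0(x)=\infty$ for $x>0$. We seek $F_m(b_m)$.

Deleting the orders that supply nothing leaves a zero-inventory *plan*. This is a sequence of orders $u_1,\dots,u_r$ at positions $0=y_1<\dots<y_r<y_{r+1}=x$, with cost

$$\sum_{s=1}^r\big[K(u_s)+p(u_s)(y_{s+1}-y_s)\big]. \tag{2}$$

We call $x$ its *horizon*. The least cost of a plan with last order $u$ is

$$V_u(x)=F_m(y(u))+K(u)+p(u)(x-y(u)),\qquad x>y(u).$$

As in Lemma 2 of Federgruen and Tzur, the difference $V_u-V_{u'}$ is affine, with slope $p(u)-p(u')$.

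Suppose $k+1$ equally spaced orders are placed in phase $i$, the first at $y$ and the last at $z$. Their setups, together with the units between $y$ and $z$, cost

$$R_k(y,z)=(k+1)K_i+\int_y^zp_i(\xi)\,d\xi+\frac{\sigma_i(z-y)^2}{2k}\qquad(k\ge1). \tag{3}$$

For $k=0$ we require $z=y$ and put $R_0(y,y)=K_i$.

**LEMMA 1.** *(a) For $i\ge1$, $F_i$ is concave on $x>0$ and is attained by a plan.*

*(b) If $\sigma_i=0$, an optimal plan has at most one order in phase $i$, and that order is at $b_{i-1}$.*

*(c) Suppose $\sigma_i>0$ and an optimal plan has $k+1\ge2$ orders in phase $i$, from $y$ to $z$. Then they are equally spaced and $|k-(z-y)/Q_i|<1$.*

*In particular, phase $i$ receives fewer than $\nu_i+2$ orders.*

PROOF. (a) Expression (1) is concave in $x$. Positive setup costs bound the number of orders worth considering. So (2) has a minimum when equal positions are permitted, and at a minimum no order is empty.

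(b) Prices strictly decrease along an optimal plan, since otherwise an order could be merged into its predecessor. Hence there is at most one order in the phase. If it lay beyond $b_{i-1}$, moving it there would lower the cost.

(c) For arbitrary spacing, the last term of (3) becomes $\sigma_i/2$ times the sum of the squared gaps. This is least only for equal gaps. Moreover, (3) is strictly convex in $k>0$, with its minimum at $(z-y)/Q_i$. ∎

To resolve ties, compare optimal plans by their last orders, then by their next-to-last orders, and so on. The latest plan in this sense exists by compactness, and we call it *canonical*. Substituting one initial segment for another gives the following property.

> **(P)** In a canonical plan, the orders preceding an order at position $y>0$ depend only on $y$. They form the canonical plan for $F_j(y)$ whenever they all lie in phases $1,\dots,j$.

Divide each phase into three *cells*: its two endpoints and its interior. Orders in the interior are *free*. The *type* of a plan records the number of orders in each cell.

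Let $\mathcal T_i$ be the set of types of the canonical plans for $F_i(x)$, $x\ge b_i$, and let $N_i=|\mathcal T_i|$. With $i$ understood, we say that $x$ has the type of its canonical plan. For $\tau\in\mathcal T_i$, let $J_\tau$ be the convex hull of the points $x\ge b_i$ of type $\tau$.

**LEMMA 2.** *(a) For each $\tau\in\mathcal T_i$ there are plans $P_\tau(x)$ of type $\tau$, for $x\in J_\tau$, whose positions are affine in $x$ and which are canonical whenever $x$ has type $\tau$. Their cost $g_\tau(x)$ is a polynomial of degree at most two, and $g_\tau\ge F_i$ on $J_\tau$. All coefficients are rational, of length $L^{O(1)}$.*

*(b) For distinct $\tau,\tau'\in\mathcal T_i$ there is a nonzero polynomial $\Delta$ of degree at most two such that, within $J_\tau\cap J_{\tau'}$, $\Delta\le0$ at points of type $\tau$ and $\Delta\ge0$ at points of type $\tau'$.*

PROOF. (a) For a fixed type, (2) is a quadratic function of $x$ and the free positions. Its Hessian in the free positions does not depend on $x$. At a canonical plan the gradient in these positions vanishes and the Hessian is positive semidefinite.

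If the Hessian had a null vector, a small move along it in either direction would preserve optimality. One direction would give a later plan. The Hessian is therefore positive definite, and the stationary point is unique and affine in $x$. The inequalities defining a plan of type $\tau$ are linear, so they hold throughout $J_\tau$.

By Lemma 1 and (3), it suffices to solve for the first and last position in each phase. This is a nonsingular system in at most $2i$ unknowns, with coefficients of length $L^{O(1)}$. Cramer's rule gives the bound on lengths.

(b) Assume $J_\tau\cap J_{\tau'}\ne\emptyset$. If $g_\tau\ne g_{\tau'}$, take $\Delta=g_\tau-g_{\tau'}$. Otherwise both plans are optimal at the points in question. Read the two families backwards to the first order at which they are not identical. If its phases differ, the same family is always the later one, and $\Delta=1$ or $\Delta=-1$ will do. If its phases agree, let $\Delta$ be its position in $P_{\tau'}$ minus its position in $P_\tau$. ∎

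After a price rise, ordering may resume anywhere in a phase. The number of orders in phase $i$ therefore need not be close to $\nu_i$. Only a few values have to be tried, however.

Let $\sigma_i>0$, let $g$ be a polynomial of degree at most two, and let $I\subseteq[b_{i-1},b_i]$ be an interval. Put

$$\psi(y)=g(y)-\int_{b_{i-1}}^yp_i(\xi)\,d\xi-\sigma_iQ_iy.$$

Let $e$ range over $b_i$, the two endpoints of $I$ and, if $\psi$ is strictly convex, the minimizer of $\psi$. Define $\mathcal K_i(g,I)$ as the set of integers $k\ge0$ with $|k-(b_i-e)/Q_i|<4$ for some such $e$. If $\sigma_i=0$, put $\mathcal K_i(g,I)=\{0\}$. In both cases $|\mathcal K_i(g,I)|\le32$.

**LEMMA 3.** *Suppose the canonical plan for $F_i(x)$, $x\ge b_i$, has $k+1\ge1$ orders in phase $i$, the first at $y\in I$. If $g\ge F_{i-1}$ on $I$ and $g(y)=F_{i-1}(y)$, then $k\in\mathcal K_i(g,I)$.*

PROOF. We may assume $k\ge1$ and $\sigma_i>0$. Write $Q=Q_i$, and let $z$ be the position of the last order. An extra order midway between $z$ and $b_i$ would save at least $\sigma_i(b_i-z)^2/4$. Hence $b_i-z\le\sqrt2\,Q$.

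If $z-y\le Q$, then $k=1$, which is covered by $e=b_i$. If $y$ is within $Q$ of one of the points $e$, Lemma 1(c) gives $|k-(b_i-e)/Q|<2+\sqrt2<4$.

In the remaining case there are points $y'<y<y''$ of $I$, both within $Q$ of $y$, and both of the form $z-k'Q$ with $k'$ a positive integer. Since $K_i=\sigma_iQ^2/2$,

$$g(y)+R_k(y,z)=\psi(y)+\frac{\sigma_i(z-y-kQ)^2}{2k}+(\text{a function of }z\text{ alone}). \tag{4}$$

The middle term vanishes for runs with spacing $Q$ that start at $y'$ or $y''$. Optimality thus gives $\psi(y)\le\min\{\psi(y'),\psi(y'')\}$. If $\psi$ were strictly convex, its minimizer would be within $Q$ of $y$, which we have excluded. So $\psi$ is constant, the middle term of (4) is zero, and $y'=y-Q$. Extending the run back to $y'$ now gives an optimal plan later than the canonical one, a contradiction. ∎

## 2. The General Algorithm

By Lemmas 1 and 2, $F_i$ is continuous and piecewise quadratic on $[b_i,\infty)$. Let $\Omega(i)$ be the list of its maximal pieces, each consisting of a closed interval and a polynomial. It plays the role of the Minimal Optimal Predecessors list of Federgruen and Tzur.

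Every polynomial in the list is some $g_\tau$. Every breakpoint is a root of a nonzero difference $g_\tau-g_{\tau'}$. Hence $|\Omega(i)|\le N_i^2$.

**THEOREM 1 (Number of optimal types).** *For every $i$, $N_i\le129^i$ and $N_i\le2^{O(\sqrt\Lambda)}$.*

PROOF. See the Appendix.

A plan either avoids phase $i$ or places one run there. For $x\ge b_i$ this gives

$$F_i(x)=\min\Big\{F_{i-1}(x),\ \min_{k,\ b_{i-1}\le y\le z\le b_i}\big[F_{i-1}(y)+R_k(y,z)+p_i(z)(x-z)\big]\Big\}. \tag{5}$$

### Algorithm

**Step 0 (Initialization).** Let $\Omega(0)$ consist of the interval $\{0\}$ with the zero polynomial.

**Step 1 (Forward pass).** For $i=1,\dots,m$:

1. Take as candidates the pieces of $\Omega(i-1)$, restricted to $[b_i,\infty)$.
2. For each piece of $\Omega(i-1)$ that meets $[b_{i-1},b_i]$, let $I$ be the intersection and $g$ the polynomial. For each $k\in\mathcal K_i(g,I)$, add the candidate
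$$x\mapsto\min\{g(y)+R_k(y,z)+p_i(z)(x-z):\ y\in I,\ y\le z\le b_i\}. \tag{6}$$
3. Let $\Omega(i)$ be the lower envelope of the candidates on $[b_i,\infty)$, joining adjacent pieces that have the same polynomial.

**Step 2 (Recovery).** Set $x=b_m$. For $i=m,\dots,1$, if some run $(k,y,z)$ in (6) attains $F_i(x)$, record the latest such run and set $x=y$. Runs are compared backwards, and a run counts as later than its own proper final segments.

### Complexity of the Algorithm

**THEOREM 2.** *The Algorithm computes the optimal cost and an optimal plan, given as at most $m$ runs with rational data of length $L^{O(1)}$. Its bit complexity is polynomial in $L$ and $\max_iN_i$. It is therefore $2^{O(\sqrt\Lambda)}L^{O(1)}$, and also $2^{O(m)}L^{O(1)}$.*

PROOF. Every candidate value is the cost of a feasible set of orders. By Lemma 3, the canonical plan is always represented. By (5) and induction, Step 1 computes $F_i$.

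In (6), a quadratic is minimized over a polygon with at most four sides, possibly degenerate. Consider the minimizer with the largest $z$ and, subject to that, the largest $y$. On the affine hull of the smallest face containing it, it is the unique stationary point. Otherwise it could be moved to a later minimizer, as in Lemma 2.

The stationary point of each such face is affine in $x$ and feasible on an interval of values of $x$. Thus (6) is the lower envelope of $O(1)$ quadratic arcs. An iteration handles $O(|\Omega(i-1)|)$ arcs. Their envelope can be found by sorting all endpoints and crossing points and comparing the arcs between consecutive ones.

Numbers do not grow from one iteration to the next. By Lemma 2, every list has rational coefficients of length $L^{O(1)}$, and its breakpoints are roots of quadratics of that length. Each quantity within an iteration is derived from these and the data by a bounded number of arithmetic operations, square roots and roundings. It is algebraic of bounded degree and polynomial length, so it can be handled exactly in polynomial time.

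By (P), Step 2 retraces the canonical plan, whose data are rational and of length $L^{O(1)}$ by Lemma 2. Theorem 1 completes the proof. ∎

## 3. Nondecreasing Setup Costs and Models without Speculative Motives

Both special cases satisfy the following condition.

> **(M)** If $u'$ is earlier than $u$ and $p(u')<p(u)$, then $K(u')\le K(u)$.

This is immediate when $K_1\le\dots\le K_m$. In our model the absence of speculative motives means $c_1\ge\dots\ge c_m$. Then $p$ is nonincreasing and (M) holds vacuously.

Let $l_i(x)$ be the last order of the canonical plan for $F_i(x)$. The next lemma carries the monotonicity results of Eppen et al. (1969) and Federgruen and Tzur over to continuous time, by the same exchange argument.

**LEMMA 4.** *Under (M), $l_i(x)$ is nondecreasing in $x>0$.*

PROOF. Suppose $x<x'$ but $u'=l_i(x')$ is earlier than $u=l_i(x)$. If $p(u')<p(u)$, then by (M) replacing $u$ with $u'$ in (1) would improve the plan for $x$. So $p(u')\ge p(u)$, and $V_{u'}-V_u$ is nondecreasing. It is nonnegative at $x$, hence also at $x'$. Then $u$ is an optimal last order for $x'$, contradicting the choice of $u'$. ∎

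**THEOREM 3.** *Under (M), both $N_i$ and $|\Omega(i)|$ are at most $3i+1$, and the Algorithm runs in polynomial time.*

PROOF. Let $u_s(x)$ be the $s$th order from the end of the canonical plan for $F_i(x)$. If the plan has fewer than $s$ orders, regard $u_s(x)$ as earlier than every order.

Let $b_i\le x<x'$. Then $y(u_1(x'))\le b_i\le x$. Repeated use of Lemma 4 and (P) gives

$$u_{s+1}(x')\le u_s(x)\le u_s(x')\qquad(s\ge1).$$

The number of orders in or after a given cell is therefore nondecreasing in $x$, and it rises by at most one over all of $[b_i,\infty)$. These $3i$ numbers determine the type. So $[b_i,\infty)$ splits into at most $3i+1$ intervals of constant type. ∎

## 4. Nonincreasing Setup Costs

**THEOREM 4.** *Deciding whether the optimal cost is at most a given rational number is NP-complete for binary input. This remains true when $d_i=1$ and $\nu_i<1$ for all $i$, and $K_1\ge\dots\ge K_m$. For this class of instances:*

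*(a) under ETH, no exact algorithm runs in $2^{o(\sqrt m)}L^{O(1)}$ time;*

*(b) unless P = NP, no algorithm finds the optimal cost within an additive error $\epsilon$ in time polynomial in $L$ and $\log(1/\epsilon)$;*

*(c) unconditionally, $N_{m-1}$ can be $2^{\Omega(\sqrt m)}$.*

We reduce Subset Sum to an auxiliary problem and then realize that problem as a lot size model.

A *shift system* has steps $k=1,\dots,N$. Step $k$ has at most four disjoint closed intervals $I_{k\ell}$ with integer endpoints, numbered from left to right. Each interval carries an integer shift $\delta_{k\ell}$ and a rational polynomial $g_{k\ell}$ of degree at most two. The shifts strictly decrease in $\ell$.

An *orbit ending at* an integer $\zeta$ is a sequence $z_1,\dots,z_{N+1}=\zeta$ with

$$z_k\in I_{k\ell_k},\qquad z_{k+1}=z_k+\delta_{k\ell_k}.$$

Its cost is $\sum_kg_{k\ell_k}(z_k)$.

**LEMMA 5.** *Let $a_1,\dots,a_n$ be positive integers, and let $B\ge2$ be the least integer with $2^{B-1}>\sum_ia_i$. A shift system with $N=n(B+1)$ steps can be built in polynomial time with the following property.*

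*For each integer target $a\in[0,\sum_ia_i]$, one can compute an integer $\zeta$ and a rational $C_a$ such that orbits ending at $\zeta$ exist and each costs either $C_a$ or at least $C_a+1$. Those of cost $C_a$ correspond one-to-one to the subsets with sum $a$, and the subset is determined by the intervals visited.*

PROOF. We use rational endpoints and shifts. Multiplying all coordinates by a common denominator, and rescaling the arguments of the polynomials, then makes them integral.

*Encoding the partial sums.* Let $X$ be the set of numbers

$$2^B+\sum_{k=0}^{B-1}(1+\varepsilon_k2^k),\qquad\varepsilon_k\in\{0,1\}. \tag{7}$$

These are the integers from $2^B+B$ to $2^{B+1}+B-1$. Put $Y=3\cdot2^{B-1}+B$ and $x_{n+1}=\zeta=Y+(-1)^na\in X$.

A *guess* consists of signs $s_i=\pm1$ and numbers $x_i\in X$ for $i=1,\dots,n$. Let $v_i=2Y+(-1)^ia_i$ if $s_i=1$, and $v_i=2Y$ otherwise. Define

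$$y_1=Y,\qquad y_{i+1}=v_i-x_i.$$

All $y_i$ are positive. Call the guess *consistent* if $x_i=y_i$ for $i=1,\dots,n+1$. Consistency forces

$$x_i=Y+(-1)^{i-1}\sum_{j<i,\ s_j=1}a_j,$$

and these numbers do lie in $X$. Consistent guesses thus correspond one-to-one to subsets with sum $a$.

*A penalty for inconsistency.* Put $E=2^{B+10}$ and $\alpha_i=E^{n+1-i}$. Starting from $\mu_{n+1}=1$ and $u_{n+1}=\zeta$, define

$$\mu_i=\alpha_i^2-\mu_{i+1},\qquad\gamma_i=\frac{\mu_{i+1}v_i}{\alpha_i},\qquad u_i=s_i(\alpha_ix_i-\gamma_i)+u_{i+1}.$$

We have $x_i\le2.5\cdot2^B$ and $v_i\le4.5\cdot2^B$. Backward induction gives

$$\mu_i\ge1,\qquad1-E^{-2}\le\mu_i/\alpha_i^2\le1,\qquad|u_{i+1}|+\gamma_i\le4\cdot2^B\alpha_{i+1}\le\alpha_i/8. \tag{8}$$

It follows that $|u_i|/\sqrt{\mu_i}$ is within $1/4$ of $x_i$.

Let $f_i(y,u)=\mu_iy^3/3-yu^2$. Then

$$f_i(y_i,u_i)-f_i(x_i,u_i)=\mu_i(y_i-x_i)\Big[\frac{y_i^2+x_iy_i+x_i^2}{3}-\frac{u_i^2}{\mu_i}\Big]. \tag{9}$$

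Note that $x_i\ge6$. If $y_i\ge x_i+1$, the bracket is at least $x_i^2+x_i+\frac13-(x_i+\frac14)^2\ge1$. If $0<y_i\le x_i-1$, it is at most $x_i^2-x_i+\frac13-(x_i-\frac14)^2\le-1$. So (9) is zero when $x_i=y_i$ and at least one otherwise.

Put $C_a=f_{n+1}(\zeta,\zeta)$. Adding $C_a$ to the sum of (9) over $i=1,\dots,n+1$ gives

$$f_1(Y,u_1)+\sum_{i=1}^n\big[f_{i+1}(v_i-x_i,u_{i+1})-f_i(x_i,u_i)\big]. \tag{10}$$

It remains to make (10) the cost of an orbit.

*Splitting the cubic terms into quadratic steps.* Fix $i$ and $s=s_i$, and drop the subscript from $\alpha_i,\gamma_i,v_i$. For real $x$ and $w$, put

$$z=s(\alpha x-\gamma)+w,\qquad G(x,w)=f_{i+1}(v-x,w)-f_i(x,z).$$

The $i$th bracket in (10) is $G(x_i,u_{i+1})$. Differentiating,

$$\frac{\partial G}{\partial x}=-\mu_{i+1}(v-x)^2+w^2-\mu_ix^2+z^2+2s\alpha xz.$$

Substitute $w=z+s\gamma-s\alpha x$, and use $\mu_i+\mu_{i+1}=\alpha^2$ and $\alpha\gamma=\mu_{i+1}v$. All terms containing $x$ cancel, leaving

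$$\frac{\partial G}{\partial x}=z^2+(z+s\gamma)^2-\mu_{i+1}v^2=:\chi(z). \tag{11}$$

For a fixed amount $\rho$, therefore,

$$G(x,w)-G(x-\rho,w)=\int_0^\rho\chi(z-s\alpha t)\,dt, \tag{12}$$

which is a quadratic polynomial in $z$ alone.

Item $i$ receives $B+1$ steps, leading from $u_i$ to $u_{i+1}$. During them $w=u_{i+1}$ stays fixed, the current point is $z$, and $x$ is reduced from $x_i$ as follows.

- For $k=B-1,\dots,0$, one step removes the summand $\rho=1+\varepsilon_k2^k$ of (7). It has four intervals, one for each pair $(s,\varepsilon_k)$. The shift is $-s\alpha\rho$ and the polynomial is (12).
- The last step has $x=2^B$ and two intervals, one for each $s$. The shift is $-s(\alpha2^B-\gamma)$. The polynomial is $G(2^B,w)$, which has degree at most two in $w$ and hence in $z$.

Each interval is $s\alpha\,[x^--\frac14,\ x^++\frac14]$, where $x^-$ and $x^+$ are the least and greatest values of the current $x$ on that branch. By (8), it contains the current point of every guess that follows the branch. The intervals of a step are disjoint, and their shifts decrease from left to right. Finally, add $f_1(Y,z)$ to the polynomials of the very first step.

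Every guess now yields an orbit of cost (10). Conversely, each of the first $B$ steps of an item preserves the sign of every point in its intervals. An orbit therefore uses one sign throughout each item, and its intervals specify a guess. Reading the shifts backwards from $\zeta$ shows that it is the orbit of that guess. The system does not depend on $a$. ∎

**LEMMA 6.** *Given a shift system and a bound on $|\zeta|$, one can construct in polynomial time a lot size model with at most $16N+1$ phases, with $d_i=1$, $\nu_i<1$ and nonincreasing setup costs. Only the length of its last phase depends on $\zeta$.*

*Suppose orbits ending at $\zeta$ exist, with least cost $C$. Then the optimal cost lies in $[C_0+\eta(C-\frac14),\ C_0+\eta C]$, for rationals $C_0$ and $\eta>0$ computable in polynomial time. The phases used by any optimal plan specify the intervals of an orbit of cost at most $C+\frac14$.*

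PROOF. *Construction.* Step $k$ is represented by two *layers* of phases. Layer $2k-1$ will produce its polynomial and layer $2k$ its shift. Define

- $r_1=2$, $r_j=3/2$ for odd $j>1$, and $r_j=1$ for even $j$;
- $S_1=1$ and $S_{j+1}=r_jS_j$;
- $w_0=0$, $w_1=1$, $w_j=\frac43w_{j-1}$ for odd $j>1$, and $w_j=w_{j-1}$ for even $j$.

Then $S_j,w_j\ge1$ for $j\ge1$, and

$$w_j-w_{j-1}=w_j(r_j-1)^2. \tag{13}$$

Let $I^+_{k\ell}$ be $I_{k\ell}$ enlarged by $1/4$ at each end. For $j\in\{2k-1,2k\}$, *window* $(j,\ell)$ is the phase consisting of the positions $jM+\xi$ with $\xi\in S_jI^+_{k\ell}$. Put $\beta_{j\ell}=0$ for odd $j$ and $\beta_{2k,\ell}=S_{2k}\delta_{k\ell}$. The horizon is $(2N+1)M+\xi_{2N+1}$, where $\xi_{2N+1}=S_{2N+1}\zeta$.

To fix $M$, choose an integer $Z$ of polynomial length that bounds $N$, all $w_j$, all $|\xi|$ in the windows and at the horizon, and all values of $w_j|\beta_{j\ell}|$, $w_j\beta_{j\ell}^2$ and $w_j|r_j\xi+\beta_{j\ell}|$. Put $M=100Z^2$.

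For $j=2k-1$ we have $r_j\ne1$. Polynomial division gives an affine function $e_{j\ell}$ and a constant $\kappa_{j+1,\ell}$ with

$$g_{k\ell}(\xi/S_j)=e_{j\ell}(\xi)\,\big(M+(r_j-1)\xi\big)+\kappa_{j+1,\ell}. \tag{14}$$

Put $e_{j\ell}=0$ for even $j$ and $\kappa_{j\ell}=0$ for odd $j$. Choose price levels with $P_{j-1}-P_j=Mw_jr_j$. Window $(j,\ell)$ has price and setup cost

$$p=P_j-w_j(r_j\xi+\beta_{j\ell})+\eta\,e_{j\ell}(\xi),$$

$$K=4ZM(2N+4-j)+Mw_j\beta_{j\ell}+\tfrac12w_j\beta_{j\ell}^2+\eta\,\kappa_{j\ell}.$$

The number $\eta$ is fixed below. It will make $|\eta e_{j\ell}|$ on the window, $|\eta e'_{j\ell}|$ and $|\eta\kappa_{j\ell}|$ at most $1/2$.

The stretches before, between and after the windows are phases with the constant price $p=P_0$. Each takes the setup cost of the next window, except the last, which takes that of the preceding one.

These prices come from admissible data. Take $d_i=1$, and let $h_i\ge0$ be minus the slope of $p$. Then $c_i$ is constant on each phase, and all $c_i$ are nonnegative once $P_{2N}$ is large enough.

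The last three terms of $K$ total at most $2ZM$ in absolute value. So setup costs do not increase between layers, and

$$14ZM\le K\le22Z^2M<M^2/4.$$

Within an odd layer they are constant. Within an even layer, $\beta_{j\ell}$ falls by at least one from each window to the next, so $K$ falls by at least $M-Z-1$. A window has length at most $2Z$ and $\sigma_i\le3Z$, which gives $\nu_i<1$.

*There is one order in each layer.* Apart from the order at position $0$, no order at price $P_0$ is useful. Prices in layer $j$ are within $Z+1$ of $P_j$.

If layer $j$ had no order, adding one would save at least $(M-2Z-2)(M-2Z)\ge M^2/4$ on the units between $jM+Z$ and $(j+1)M-Z$. This exceeds its setup cost. Every layer therefore has an order, and no quantity exceeds $M+2Z$.

If a layer had two orders, merging consecutive ones would add at most $(2Z+2)(M+2Z)\le8ZM$ and save a setup. So an optimal plan orders at $0$ and exactly once in each layer.

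*The cost of such a plan.* Let its order in layer $j$ be at $jM+\xi_j$. Suppress the window index and put $\varphi_j=r_j\xi_j+\beta_j$. In (2), this order has quantity $M+\xi_{j+1}-\xi_j$. Use

$$-w_j\varphi_j\xi_{j+1}=\tfrac12w_j\big[(\xi_{j+1}-\varphi_j)^2-\xi_{j+1}^2-\varphi_j^2\big].$$

Set aside the squares $(\xi_{j+1}-\varphi_j)^2$, the multiples of $\eta$, and the terms fixed by the horizon. The remaining purchase terms involving $\xi_j$ or $\beta_j$ are

$$(P_{j-1}-P_j)\xi_j-Mw_j\varphi_j-\tfrac12w_j(\varphi_j-\xi_j)^2+\tfrac12(w_j-w_{j-1})\xi_j^2.$$

By (13) and $\beta_j(r_j-1)=0$, this equals $-Mw_j\beta_j-\frac12w_j\beta_j^2$, which the setup cost cancels. The plan therefore costs exactly

$$C_0+\tfrac12\sum_{j=1}^{2N}w_j(\xi_{j+1}-\varphi_j)^2+\eta\Phi,\qquad\Phi=\sum_{j=1}^{2N}\big[e_j(\xi_j)(M+\xi_{j+1}-\xi_j)+\kappa_j\big], \tag{15}$$

where $C_0$ does not depend on the plan.

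*Comparison with orbits.* An orbit gives a plan with $\xi_j=S_jz_k$ for $j\in\{2k-1,2k\}$. All squares in (15) then vanish, and by (14), $\Phi$ is the cost of the orbit. This proves the upper bound.

Choose an integer $U\ge1$ of polynomial length that bounds $|\Phi|$ and all $|e_{j\ell}|$, $|e'_{j\ell}|$, $|\kappa_{j\ell}|$ over the windows. Let it also be, for every choice of windows, a Lipschitz constant of $\Phi$ in the maximum norm of the variables $\xi_j/S_j$. None of this depends on $\eta$. Put $\eta=1/(256N^2U^3)$.

An optimal plan costs at most $C_0+\eta U$. By (15), it has $|\xi_{j+1}-\varphi_j|\le2\sqrt{\eta U}=1/(8NU)$ for every $j$.

Starting from $\hat z_{2N+1}=\zeta$, define $\hat z_j=\hat z_{j+1}-\beta_j/S_j$, using the windows of this plan. These numbers are integers, and summing the errors gives $|\hat z_j-\xi_j/S_j|\le1/(4U)$. Thus $\hat z_j$ is within $1/2$ of the interval $I_{k\ell}$ of its window, and so lies in it. Since $\hat z_{2k-1}=\hat z_{2k}$, both layers of step $k$ use the same $\ell$.

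Hence $z_k=\hat z_{2k-1}$ is an orbit ending at $\zeta$, and its cost is within $1/4$ of $\Phi$. This gives $\Phi\ge C-\frac14$ and the lower bound. By the upper bound and (15), $\Phi\le C$, so the orbit costs at most $C+\frac14$. ∎

PROOF OF THEOREM 4. The runs of Theorem 2 form a certificate of polynomial length, whose cost is evaluated by (3). So the problem is in NP.

Apply Lemmas 5 and 6 to a Subset Sum instance. The optimal cost is at most $C_0+\eta C_a$ if the target is attainable, and at least $C_0+\eta(C_a+\frac34)$ if it is not. This proves NP-hardness. It also proves (b), since $\eta$ has polynomial length.

Under ETH, 3-SAT with $v$ variables and $c$ clauses cannot be solved in $2^{o(v+c)}$ time (Impagliazzo et al. 2001). The standard reduction (Cormen et al. 2009, §34.5.5) produces a Subset Sum instance with $n=O(v+c)$ numbers of $O(v+c)$ bits. Our model then has $m=O((v+c)^2)$ phases, which proves (a).

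For (c), take $a_i=2^{i-1}$, so that $m=O(n^2)$. Each of the $2^n$ targets has exactly one subset, and that subset can be read from the phases used by any optimal plan. The corresponding horizons exceed $b_{m-1}$, and the last phase receives no order. Hence $N_{m-1}\ge2^n$. ∎

## 5. Related Work and Open Questions

The forward list and the treatment of future demand as a free parameter are due to Federgruen and Tzur. Dynamic programming over piecewise quadratic value functions is an established technique; see Del Pia and Khajavirad (2026) and Bhathena et al. (2026) for recent uses. The rationality argument in Lemma 2 is the usual one for quadratic programs, as in Vavasis (1990).

The interlacing in Theorem 3 resembles the noncrossing property of minimal configurations in Aubry and Le Daeron (1983). The count of pairs in the Appendix is the argument of Kővári et al. (1954).

Three limits of our results should be noted. The reduction uses long numbers and proves only weak NP-hardness, so it does not conflict with approximation schemes polynomial in $1/\epsilon$. When phases contain very many EOQ cycles, the best dependence on $m$ alone is known only to lie between $2^{\Omega(\sqrt m)}$, under ETH, and $2^{O(m)}$. Finally, the algorithm does not cover demand rates that vary within a phase.

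## Appendix. Proof of Theorem 1

*One phase.* By (P), a type in $\mathcal T_i$ consists of a type $\tau\in\mathcal T_{i-1}$ and the counts for phase $i$. Apply Lemma 3 with $g=g_\tau$ and $I=J_\tau\cap[b_{i-1},b_i]$. Either phase $i$ is empty, or there are at most 32 values of $k$ and four ways to use its endpoints. For $i=1$ take $g=0$, $I=\{0\}$ and $N_0=1$. Thus

$$N_i\le129\,N_{i-1}. \tag{16}$$

*A group of phases.* Fix $1\le i<j$. The *tail* of a type in $\mathcal T_j$ is its restriction to phases $i+1,\dots,j$. By Lemma 1, phase $k$ can be filled in at most $4\nu_k+9\le(\nu_k+2)^4$ ways. The number of tails is therefore at most $W=\prod_{k=i+1}^j(\nu_k+2)^4$. We show that

$$N_j\le5N_i+W^6. \tag{17}$$

At most $N_i$ types have an empty tail. A tail containing an endpoint order determines the entire type, by (P), so there are at most $W$ such types.

Call the remaining tails *free*. For a free tail $\omega$, consider the canonical plans for $F_j(x)$, $x\ge b_j$, with that tail. Let $Y_\omega$ be the set of positions of their first orders after phase $i$.

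*Claim. The convex hulls of the sets $Y_\omega$ are pairwise disjoint.*

Take two canonical plans with free orders $u$ and $u'$ in the same phase $k$, at positions $y\le y'$. By Lemma 1(b), $\sigma_k>0$. Let $z$ and $z'$ be the next positions in the two plans, each an order or the horizon. We first show that $z\le z'$.

If $y=y'$, then by (P) both orders have the same predecessor $u^-$. Stationarity of (2) in $y$ gives

$$\sigma_k(z-y)=p(u^-)-p(u),$$

and likewise for $z'$. So $z=z'$.

If $y<y'$ and $z'<z$, then $V_u-V_{u'}$ is strictly increasing, nonnegative at $z'$ and nonpositive at $z$. This is impossible.

Now suppose the hulls of $Y_\omega$ and $Y_{\omega'}$ meet. After exchanging names if necessary, a point of $Y_{\omega'}$ lies weakly between two points of $Y_\omega$. Follow the three plans forward. The outer two have their orders in the interiors of the same phases. By what was just shown, the middle plan stays between them, so it orders in those interiors too. When the outer plans reach their horizons, the middle one reaches a position of at least $b_j$. Its tail is free, so that position is its horizon. Hence $\omega'=\omega$, and the claim follows.

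By (P), a type with a free tail is a pair $(\tau,\omega)$ such that some point of $Y_\omega$ has type $\tau\in\mathcal T_i$.

Two distinct types $\tau,\tau'$ cannot both be paired with the same five tails. If they were, the middle three of the five disjoint hulls would lie in $J_\tau\cap J_{\tau'}$. Each would contain a point of either type, and hence a zero of the polynomial $\Delta$ of Lemma 2(b). But $\Delta$ has at most two zeros.

Consequently, at most $\binom W5$ types $\tau$ occur in five or more pairs, and each of them occurs in at most $W$. The number of pairs is at most $4N_i+W\binom W5$. Adding the $N_i+W$ types counted earlier proves (17).

*Choice of the groups.* Give phase $k$ the weight $\log_2(2+\nu_k)$, and let $\theta=\sqrt\Lambda\ge1$. Among phases $1,\dots,i$, let phase 1 and each phase of weight greater than $\theta$ form a group by itself. There are at most $\theta+1$ of these.

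Scan the other phases in order. Close the current group when its weight exceeds $\theta$, when a single-phase group intervenes, or when the phases run out. This produces $O(\theta)$ further groups, each of weight at most $2\theta$.

By (16) and (17), passing through one group changes a bound $N$ into at most $129N+2^{48\theta}$. Therefore

$$N_i\le129^{O(\theta)}\,2^{48\theta}=2^{O(\sqrt\Lambda)}.\qquad∎$$
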